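\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{support}{Theorem}[section]
\newtheorem{assumpA}{Assumption}
\newtheorem{assumpB}{Assumption}
\renewcommand{\theassumpA}{A\arabic{assumpA}}
\renewcommand{\theassumpB}{B\arabic{assumpB}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}

\title{Testing Structural Changes in Short Panels with Unknown Cross-Sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ panels of a fixed length $T$ and test for a common change in their means. The errors are jointly stationary, with unknown distribution and unknown serial dependence. The panels also depend on each other, within groups of size about $d$, but no ordering, clustering, or network is known. We propose a ratio type test that keeps its level in finite samples without any moment condition, and we determine the optimal detection boundary. For $T\geq5$, level $\alpha$, and alternatives with independent panels, the boundary for the sum of truncated squared changes is $\alpha^{-1/\nu}(\sqrt N+\Delta)$, where $\nu=\lfloor(T-3)/2\rfloor$. Here $\Delta=d$ for unknown clusters, and $\Delta=d\log(eN/d)$ under a cumulant condition that covers unknown networks. Hence the rate of independent panels is retained exactly when $\Delta=O(\sqrt N)$. For $T=3$ and $T=4$ the boundary is $\sqrt{Nd\log(1/\alpha)}$, so five periods are necessary. This slower rate holds for every fixed $T$ if the panels are stationary only one by one. Sparse changes are treated as well, and a consistent change point estimate is obtained.
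\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $N$ panels are observed over $T$ periods, where $N$ is large and $T$ is small. At an unknown common time, the means of some panels may change, each by its own amount and in its own direction. The observations are dependent over time and across the panels, and nothing tells us which panels depend on which. We ask how small a change can still be detected.

For independent panels and fixed $T$, Bai~\cite{Bai} estimated the time of the change. Pe\v{s}tov\'a and Pe\v{s}ta~\cite{PP} constructed a ratio type test, calibrated by resampling whole panels, which is consistent when the sum of the changes is of larger order than $\sqrt N$. They left dependent panels open, and noted that independence spares them the need to order or to cluster the panels.

Later work has admitted dependence between the panels by adding structure or data. With fixed $T$, one assumes mixing along a given order of the panels~\cite{MPP} or a factor model~\cite{AHHHW,ZSS}. Otherwise one lets $T\to\infty$, as in~\cite{HH,HLRZ,Jirak,WZLF}. Minimax rates for Gaussian data were found by Liu, Gao, and Samworth~\cite{LGS}. Their test for a general unknown cross-sectional covariance needs independence over time and $N=O(T)$. The methods of Song~\cite{Song} and Leung~\cite{Leung} need no knowledge of the dependence, but they give up the $\sqrt N$ rate. Ferman~\cite{Ferman} argues that serial and spatial correlation cannot both be handled without strong assumptions in one of the two dimensions.

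We determine what can be achieved when the only assumption in the time dimension is stationarity. If the test has to be valid for all clusters of size at most $d$, the obvious remedy is to allow for the largest possible variance. This divides the effective number of panels by $d$. It turns out that this remedy is optimal for three or four periods. From five periods on, the cost of unknown dependence is an additive term, which does not affect the rate until the clusters contain about $\sqrt N$ panels. Theorem~\ref{thm:boundary} gives the boundary with matching upper and lower bounds in $N$, $d$, and the significance level.

\subsection{Motivation}\label{subsec:mot}
In the application of~\cite{PP}, the panels are yearly claim amounts of $157$ insurance companies over ten years. Companies may share an owner, a region, a reinsurer, or a large client, and such links need not be recorded in a claims database. A shock that hits a linked group in one year then resembles a common change point. Resampling individual companies ignores the links, while resampling blocks of companies requires knowing them.

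The other years carry the missing information. A stationary mechanism that produces such shocks should also produce them at other times. Comparing a suspect period with other periods is an established idea, see~\cite{Andrews} for long series and~\cite{RR} for sensitivity analysis. Our results say exactly how much it is worth when only a few periods are available.

\section{Panel change point model}\label{sec:model}
We work with the model
\begin{equation}\label{model}
Y_{i,t}=\mu_i+\delta_i\I\{t>\tau\}+\eps_{i,t},\qquad 1\leq i\leq N,\ 1\leq t\leq T,
\end{equation}
where $\mu_i$, $\delta_i$, and $\tau\in\{1,\ldots,T\}$ are unknown and nonrandom. The hypotheses are
\[
H_0:\ \tau=T\qquad\mbox{against}\qquad H_1:\ \tau<T\mbox{ and }\delta_i\neq0\mbox{ for some }i.
\]
Write $\eps_i=(\eps_{i,1},\ldots,\eps_{i,T})$ and $\eta_{i,t}=\eps_{i,t+1}-\eps_{i,t}$. The $r$th cumulant is denoted by $\kappa_r$ and the Euclidean norm by $|\cdot|$. Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $T$ unless stated otherwise.

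\begin{assumpA}\label{A1}
\normalfont The $\R^N$-valued process $\{(\eps_{1,t},\ldots,\eps_{N,t})\}_{t\in\Z}$ is strictly stationary.
\end{assumpA}

No moments, mixing, or ergodicity are required, and the panels may have different distributions. The dependence between the panels is limited by either of the next two assumptions, in which $d\leq N$ is a positive integer.

\begin{assumpA}[Unknown clusters]\label{A2}
\normalfont The vectors $\eps_1,\ldots,\eps_N$ can be divided into mutually independent groups, each having at most $d$ members.
\end{assumpA}

\begin{assumpA}[Unknown weak dependence]\label{A3}
\normalfont For all measurable $h_i:\R^T\to[-1,1]$ and all $r\geq2$,
\[
\Big|\kappa_r\Big(\sum_{i=1}^Nh_i(\eps_i)\Big)\Big|\leq r!\,Nd^{r-1}.
\]
\end{assumpA}

Neither assumption refers to the labels of the panels. Assumption~\ref{A3} covers unknown networks. Indeed, suppose that the panels have a dependency graph of maximal degree $D$, i.e., disjoint sets of panels not joined by an edge are independent. By~\cite[Chap.~9]{FMN}, the cumulant above is then at most $2^{r-1}r^{r-2}N(D+1)^{r-1}$ in absolute value, so $d=6(D+1)$ will do. This includes overlapping clusters and finite range dependence in an unknown order. The assumption also admits catastrophes hitting $K\geq2d$ panels at once, provided that their probability is exponentially small in $K/d$, see Theorem~\ref{thm:examples}. We put
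\[
\Delta:=d\quad\mbox{under Assumption~\ref{A2}},\qquad\Delta:=d\log(eN/d)\quad\mbox{under Assumption~\ref{A3}}.
\]

The number $d$ describes the dependence against which the test must be protected. The dependence actually present may be much weaker. It is described by a second positive integer $d_0$, which is not known to the statistician. The following assumptions are used only for statements about power.

\begin{assumpB}\label{B1}
\normalfont $\Var\sum_{i=1}^Nh_i(\eps_i)\leq Nd_0$ for all measurable $h_i:\R^T\to[-1,1]$.
\end{assumpB}

\begin{assumpB}\label{B2}
\normalfont $\Var\eps_{i,t}\leq1$, and the increments $\eta_{1,1},\ldots,\eta_{N,1}$ are either identically distributed or all symmetric about zero.
\end{assumpB}

Assumption~\ref{B1} holds for clusters of size at most $d_0$, and with $d_0=1$ for independent panels. The variance bound in Assumption~\ref{B2} fixes the unit of measurement. The size of a change is measured by
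\[
\mathcal{E}(\delta):=\sum_{i=1}^N\min(\delta_i^2,1).
\]
Changes of opposite signs do not cancel in $\mathcal{E}(\delta)$. Some truncation is unavoidable, as Theorem~\ref{thm:sparse} will show.

\section{Test statistic and finite sample results}\label{sec:results}
A \emph{score} is a measurable function $f:\R\to[-1,1]$. Its cross-sectional totals are
\[
Z_t(f):=\sum_{i=1}^Nf(Y_{i,t+1}-Y_{i,t}),\qquad t=1,\ldots,T-1.
\]
They are free of the $\mu_i$, and a change affects only $Z_\tau(f)$. Let $T\geq5$ and $\nu:=\lfloor(T-3)/2\rfloor$. Starting from a candidate time $t$, we take differences towards the more distant end of the panel:
\[
X_{t,j}(f):=\begin{cases}Z_{t+j}(f)-Z_{t+j+1}(f),&t\leq T/2,\\ Z_{t-j}(f)-Z_{t-j-1}(f),&t>T/2,\end{cases}\qquad j=0,\ldots,\nu.
\]
All indices lie in $\{1,\ldots,T-1\}$. For $b>0$, our \emph{ratio type statistic} is
\[
\mathcal{R}_N(f,b):=\max_{t=1,\ldots,T-1}\frac{|X_{t,0}(f)|}{b+\big\{\sum_{j=1}^{\nu}X_{t,j}^2(f)\big\}^{1/2}}.
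\]

In~\cite{PP}, a ratio removes a variance that could also have been estimated. Here it removes a variance that involves all the unknown links between the panels. We begin with its behavior when there is no change.

\begin{theorem}[Under null]\label{thm:null}
Let $T\geq5$. There is a constant $C_T\geq1$ such that under $H_0$, Assumption~\ref{A1}, and Assumption~\ref{A2} or~\ref{A3},
\[
\prob[\mathcal{R}_N(f,b)>x]\leq C_Tx^{-\nu}
\]
for every $N$, every score $f$, every $b\geq\Delta$, and every $x>0$.
\end{theorem}

Thus the tail is at worst of the order of a Student tail with $\nu$ degrees of freedom, however singular the serial correlation may be. For Gaussian regressions, size control over all stationary covariances was studied by P\"otscher and Preinerstorfer~\cite{PoPr}. Our totals need not be Gaussian, not even asymptotically. The proof shows that they are nevertheless spread out like Gaussian variables at all scales above $\Delta$. Under Assumption~\ref{A3}, this step uses an argument of Michelen and Sahasrabudhe~\cite{MS}, in the simplified form of Eremenko and Fryntov~\cite{EF}.

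Two fixed scores suffice, namely
\[
f_1(x):=\frac{\sin(x/4)}{x/4}\qquad\mbox{and}\qquad f_2(x):=\frac{1-\cos(x/4)}{x/4},
\]
extended by continuity. Our test rejects $H_0$ if
\begin{equation}\label{test}
\max_{k=1,2}\mathcal{R}_N\big(f_k,\max\{\sqrt N,\Delta\}\big)>x_\alpha:=(2C_T/\alpha)^{1/\nu}.
\end{equation}
By Theorem~\ref{thm:null}, its level is at most $\alpha$. It is one and the same test for all $d$ with $\Delta\leq\sqrt N$.

To describe the power, let $[\delta_i]:=\max\{-1,\min(\delta_i,1)\}$. Put $\mathcal{S}(\delta):=\mathcal{E}(\delta)+|\sum_i[\delta_i]|$ if the increments $\eta_{i,1}$ are identically distributed, and $\mathcal{S}(\delta):=\mathcal{E}(\delta)$ otherwise.

\begin{theorem}[Under alternative]\label{thm:alt}
Let $T\geq5$ and $\alpha,\beta\in(0,1)$. Under $H_1$ and Assumptions~\ref{A1}, \ref{B1}, and~\ref{B2}, the test~\eqref{test} rejects with probability at least $1-\beta$ whenever
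\[
\mathcal{S}(\delta)\geq C\alpha^{-1/\nu}\big(\sqrt{Nd_0/\beta}+\Delta\big).
\]
\end{theorem}

For example, let $\Delta\leq\sqrt N$, let the panels happen to be iid, and let $|\delta_i|\leq1$. The test is consistent if $N^{-1/2}|\sum_i\delta_i|\to\infty$, which is the condition of~\cite{PP}. It is also consistent if $N^{-1/2}\sum_i\delta_i^2\to\infty$, which is the optimal condition for iid Gaussian errors with known variance~\cite{LGS}. Every change point $\tau=1,\ldots,T-1$ is covered.

\section{Optimal detection boundary}\label{sec:boundary}
Fix one of Assumptions~\ref{A2} and~\ref{A3}. A possibly randomized test is called \emph{valid} if it rejects with probability at most $\alpha$ under $H_0$, for all $\mu_i$ and all errors satisfying this assumption and Assumption~\ref{A1}. The \emph{detection boundary} $\rho^*$ is the infimum of those $\rho$ for which some valid test has power at least $1/2$ for all $\mu_i$, all $\tau<T$, all $\delta$ with $\mathcal{E}(\delta)\geq\rho$, and all errors satisfying Assumptions~\ref{A1}, \ref{B1}, and~\ref{B2}. The competing tests may use the whole data set in any way, and they may know $d_0$.

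\begin{theorem}[Detection boundary]\label{thm:boundary}
For every $T\geq3$ there is $\alpha_0>0$ with the following property. If $0<\alpha\leq\alpha_0$, and if $d/d_0$ and $N/d$ exceed a number depending only on $\alpha$ and $T$, then
\begin{align}
\rho^*&\asymp\alpha^{-1/\nu}\big(\sqrt{Nd_0}+\Delta\big)&&\mbox{for }T\geq5,\label{fast}\\
\rho^*&\asymp\sqrt{Nd\log(1/\alpha)}&&\mbox{for }T=3,4.\label{slow}
\end{align}
If Assumption~\ref{A1} is weakened to strict stationarity of each single panel, then the rate in~\eqref{slow} is the boundary for every $T\geq3$.
\end{theorem}

The test~\eqref{test} attains~\eqref{fast} for all $d_0$ simultaneously. For $d_0=1$, protection against unknown clusters leaves the rate $\sqrt N$ intact if and only if $d=O(\sqrt N)$. Under Assumption~\ref{A3} the condition is $d=O(\sqrt N/\log N)$, and the logarithm is necessary. With clusters of size $\sqrt N$, the fifth period lowers the boundary from $N^{3/4}$ to $N^{1/2}$.

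The constants in~\eqref{fast} do not depend on $\alpha$. Hence $\nu$ is a feature of the problem: no test can extract more than one additional degree of freedom from two additional periods. The last statement of the theorem identifies the source of the gain. The links between the panels need not be known, but they must be stable over time.

The errors used in the lower bounds are bounded by one, so moment conditions would not help. The least favorable changes have both signs, and the theorem makes no claim about tests designed only for changes of one sign.

\subsection{Sparse changes}\label{subsec:sparse}
The term $\Delta$ is not an artifact of taking the worst error distribution under the alternative. It is the number of panels that have to change, whatever the errors are.

\begin{theorem}[Sparse changes]\label{thm:sparse}
Let $T\geq5$ and $\tau<T$. Let the errors in~\eqref{model} be independent across the panels and satisfy Assumption~\ref{A1}.
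\begin{enumerate}
\item[(i)] Suppose that $d\geq4$, that $N/d$ exceeds an absolute constant, and that $s\leq\Delta/7$. For every valid test and every real $a$, there are $s$ panels such that the power against a change of size $a$ in exactly these panels is at most $6T\alpha$.
\item[(ii)] Suppose that the errors are Gaussian with variances at most one. There is $L=L(\alpha,\beta,T)$ such that for each $s\geq L\Delta$, a valid test based on $\mathcal{R}_N$ has power at least $1-\beta$ whenever exactly $s$ panels change, each with $\delta_i^2\geq L\log(e+N/s^2)$.
\end{enumerate}
\end{theorem}

For $s<\sqrt N$, the total squared change $s\log(e+N/s^2)$ in (ii) is the minimax rate for iid Gaussian errors with known variance~\cite[Theorem~1]{LGS}. Unknown dependence therefore restricts how few panels may change, but it leaves the order of the required change sizes as it is.

\section{Change point estimation}\label{sec:est}
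As in~\cite{PP}, we want an estimate that takes the value $T$ when there is no change. Choose levels $\alpha_N\to0$. Put $\widehat\tau_N:=T$ if the test~\eqref{test} does not reject at level $\alpha_N$. Otherwise, let
\[
\widehat\tau_N:=\arg\max_{t=1,\ldots,T-1}\ \max_{k=1,2}\Big|Z_t(f_k)-\frac1{T-1}\sum_{u=1}^{T-1}Z_u(f_k)\Big|.
\]

\begin{theorem}[Change point estimate consistency]\label{thm:est}
Let $T\geq5$, and let Assumption~\ref{A1} and Assumption~\ref{A2} or~\ref{A3} hold. If $\tau<T$, suppose in addition that Assumptions~\ref{B1} and~\ref{B2} hold and that $\alpha_N^{1/\nu}\mathcal{S}(\delta)/(\sqrt{Nd_0}+\Delta)\to\infty$. Then
\[
\lim_{N\to\infty}\prob[\widehat\tau_N=\tau]=1.
\]
\end{theorem}

Since $\alpha_N$ may decrease arbitrarily slowly, the change can be dated essentially as soon as it can be detected.

\section{Conclusions}\label{sec:concl}
A common change in short panels can be tested at the rate of independent panels, without knowing or estimating the serial or the cross-sectional dependence. This requires joint stationarity, at least five periods, and $\Delta=O(\sqrt N)$. None of the three requirements can be dropped. One ratio type test attains the optimal boundary and adapts to the dependence actually present. It needs no ordering of the panels, no bandwidth, and no resampling.

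\subsection{Discussion}\label{subsec:disc}
The proof of Theorem~\ref{thm:null} is unchanged if every panel has its own score. One may therefore rescale each company by its known size, or give opposite signs to treated and control panels.

Our optimality statements hold up to factors depending on $T$. The constant $C_T$ can be read off from the proof, but it is large, and we have not attempted a sharp calibration. For the class of dependency graphs of degree of order $d$, Theorem~\ref{thm:boundary} places the boundary between the two versions of~\eqref{fast}. They agree when $d\log(eN/d)\leq\sqrt{Nd_0}$ and differ by at most the logarithm otherwise. Finally, common factors acting on all the panels are not covered. The proof of Theorem~\ref{thm:sparse}(i) shows that an unrestricted stationary factor can itself look like a change point.

\appendix

\section{Supporting Theorems}\label{sec:support}
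The first result replaces the largest possible variance in the cumulant bounds by the true one. Part (ii) is a version of the quantitative Marcinkiewicz theorem of~\cite{MS,EF}. We include a proof, along their lines, of the form needed here.

\begin{support}[Cumulants and the true variance]\label{thm:cum}
Let $S=\sum_ih_i(\eps_i)$ with $|h_i|\leq1$, and let $r\geq2$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{A2}, $|\kappa_r(S)|\leq r!\,(4d)^{r-2}\Var S$.
\item[(ii)] Under Assumption~\ref{A3}, $|\kappa_r(S)|\leq r!\,(50\Delta)^{r-2}(\Var S+d^2)$.
\end{enumerate}
\end{support}

\begin{support}[Ratio inequality]\label{thm:ratio}
Let $X=(X_0,\ldots,X_\nu)^\top$ be a bounded random vector with zero mean and Toeplitz covariance matrix $\Sigma$. Put $X_-=(X_1,\ldots,X_\nu)^\top$. Suppose that for some $B>0$, all $a\in\R^{\nu+1}$, and all $r\geq3$,
\[
|\kappa_r(a^\top X)|\leq r!\,(B|a|)^{r-2}\big(a^\top\Sigma a+B^2|a|^2\big).
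\]
Then $\prob[\,|X_0|>x(|X_-|+B)\,]\leq Cx^{-\nu}$ for all $x>0$, where $C$ depends only on $\nu$.
\end{support}

\begin{support}[Examples of weak dependence]\label{thm:examples}
Let $d\geq4$. Assumption~\ref{A3} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The panels form independent groups of size at most $d/4$.
\item[(ii)] The panels form independent groups, each being a single panel or a block of $K\geq2d$ panels. The law of each block is $(1-p)P+pQ$, where $P$ is a product over the panels, $Q$ is arbitrary, and $p\leq e^{-3K/d}/4$.
\end{enumerate}
\end{support}

We shall use (ii) with
\begin{equation}\label{Kstar}
K_*:=\lfloor(d/6)\log(N/d)\rfloor\qquad\mbox{and}\qquad p\leq\tfrac14\sqrt{d/N}.
\end{equation}
If $N/d$ exceeds an absolute constant, then $K_*\geq2d$ and $K_*\geq d\log(eN/d)/7$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
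Fix $t$ and let $X=(X_{t,0}(f),\ldots,X_{t,\nu}(f))^\top$. Under $H_0$, the totals $Z_u(f)=\sum_if(\eta_{i,u})$ form a part of a bounded stationary sequence. Hence $X$ has zero mean and a Toeplitz covariance matrix, in either direction of time. For $a\in\R^{\nu+1}$ we have $a^\top X=\sum_ih_i(\eps_i)$ with $|h_i|\leq2\sqrt T|a|$. By Theorem~\ref{thm:cum}, the hypothesis of Theorem~\ref{thm:ratio} holds with $B=100\sqrt T\Delta$. Since $b\geq\Delta$, we have $|X_-|+b\geq(|X_-|+B)/(100\sqrt T)$. Theorem~\ref{thm:ratio} and a union bound over $t$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
For a score $f$, put
\[
M(f):=\sum_{i=1}^N\{\E f(\eta_{i,1}+\delta_i)-\E f(\eta_{i,1})\},\qquad V(f):=\max_t\Var Z_t(f).
\]
By stationarity, $\E Z_t(f)$ has the same value for all $t\neq\tau$, and $\E Z_\tau(f)$ differs from it by $M(f)$. By the Markov inequality, the vector of centered totals has norm at most $u:=\sqrt{TV(f)/\beta}$ with probability at least $1-\beta$. On this event, $|X_{\tau,0}(f)|\geq|M(f)|-2u$ and $\sum_{j\geq1}X_{\tau,j}^2(f)\leq4u^2$. Therefore
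\begin{equation}\label{power}
|M(f)|>2(1+x)\sqrt{TV(f)/\beta}+xb\quad\mbox{implies}\quad\prob[\mathcal{R}_N(f,b)>x]\geq1-\beta.
\end{equation}
As $V(f)\leq Nd_0$, it remains to show that
\begin{equation}\label{drift}
|M(f_1)|+|M(f_2)|\geq c\,\mathcal{S}(\delta).
\end{equation}

Let $U$ be uniform on $[0,1/4]$, so that $f_1(x)=\E\cos Ux$ and $f_2(x)=\E\sin Ux$. Consider one increment $\eta$, and let $A+\mathrm{i}B$ be its characteristic function evaluated at $U$. Since $\E\eta=0$ and $\E\eta^2\leq4$, we have $7/8\leq A\leq1$ and $|B|\leq1/8$. For real $y$,
\begin{align*}
F(y)&:=\E f_1(\eta)-\E f_1(\eta+y)=\E[A(1-\cos Uy)+B\sin Uy],\\
G(y)&:=\E f_2(\eta+y)-\E f_2(\eta)=\E[A\sin Uy-B(1-\cos Uy)].
\end{align*}
Put $\theta:=\E[BU]/\E[AU]$. Then $|\theta|\leq1/7$, $A+\theta B\geq0.85$, $|B-\theta A|\leq0.27$, and
\[
F(y)-\theta G(y)=\E[(A+\theta B)(1-\cos Uy)]+\E[(B-\theta A)\sin Uy].
\]
Let $q:=\min(1,y^2/96)$. The elementary inequality $1-z^{-1}\sin z\geq\frac12\min(1,z^2/6)$ shows that the first term is at least $0.425q$. The second term is at most $0.27q$ in absolute value, because $\E[(B-\theta A)U]=0$, $|\sin z-z|\leq z^2/2$, and $|\sin z|\leq1$. Thus $F(y)-\theta G(y)\geq0.15q$.

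By Assumption~\ref{B2}, the number $\theta$ is the same for all panels; it is zero in the symmetric case. Summing over the panels gives~\eqref{drift} with $\mathcal{E}$ in place of $\mathcal{S}$. If the increments are identically distributed, then $\gamma:=\E[AU]\geq7/64$ is also common, and $|G(y)-\gamma[y]|\leq3\min(y^2,1)$. Hence $\gamma|\sum_i[\delta_i]|\leq|M(f_2)|+3\mathcal{E}(\delta)$, which completes the proof of~\eqref{drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
\emph{Step 1: Upper bounds.} The upper bound in~\eqref{fast} follows from Theorems~\ref{thm:null} and~\ref{thm:alt}. For~\eqref{slow} we use only the stationarity of each panel. By Theorem~\ref{thm:examples}(i), it is enough to consider Assumption~\ref{A3}. Under $H_0$, the sum $S=\{Z_t(f_k)-Z_u(f_k)\}/2$ has zero mean, and its cumulant series gives $\log\E e^{zS}\leq2Ndz^2$ for real $|z|\leq1/(2d)$. As $|S|\leq N$, it follows that $\prob[|S|>x]\leq2\exp\{-x^2/(8Nd)\}$ for all $x>0$. So the test rejecting when
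\[
\max_{k,t,u}|Z_t(f_k)-Z_u(f_k)|>C\sqrt{Nd\log(1/\alpha)}
\]
is valid. By~\eqref{drift}, the Chebyshev inequality, and $d_0\leq d$, it has the required power for every $T\geq3$.

\emph{Step 2: Reduction of the lower bounds to $d_0=1$.} Put $N'=\lfloor N/d_0\rfloor$ and $d'=\lfloor d/d_0\rfloor$. Given $N'$ panels, make $d_0$ identical copies of each and fill up with zero panels. This maps the null and alternative models with parameters $(N',d',1)$ into those with parameters $(N,d,d_0)$. For Assumption~\ref{A3}, note that $d_0^rN'd'^{\,r-1}\leq Nd^{r-1}$. The map multiplies $\mathcal{E}(\delta)$ by $d_0$, so $\rho^*(N,d,d_0)\geq d_0\rho^*(N',d',1)$. Both claimed rates scale in the same way. From now on $d_0=1$, and $d$ and $N/d$ are large.

\emph{Step 3: Stationary errors that imitate a change.} Put $m=\lceil T/2\rceil$ and $\tau=\lfloor T/2\rfloor$. Then $\tau$ is the only element of $\{1,\ldots,T-1\}$ in its residue class modulo $m$. Moreover, $m=\nu+2$ for $T\geq5$, and $m=2$ for $T=3,4$.

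For each panel draw independent uniform signs $\xi_{i,1},\ldots,\xi_{i,2m}$, and extend them to a stationary sequence by $\xi_{i,t+2m}=-\xi_{i,t}$. A panel is \emph{idle} if its errors vanish. It has \emph{type} $r\in\Z/m\Z$ if
\[
\eps_{i,t}=-\frac12\sum_{u=t}^{t+2m-1}\xi_{i,u}\I\{u\equiv r\}.
\]
In that case $|\eps_{i,t}|\leq1$ and $\eta_{i,t}=\xi_{i,t}\I\{t\equiv r\}$. Types will be drawn independently of the signs. A time shift subtracts one from all types. Hence Assumption~\ref{A1} holds whenever the joint law of the types is invariant under this operation.

Call a panel \emph{free} if its type is uniform and independent of all the others. Any collection of free and idle panels satisfies Assumptions~\ref{A1}, \ref{B1}, and~\ref{B2}. The observed increments of a panel of type $\tau$ have the same law as those of an idle panel with a change $\delta_i=\pm1$ of random sign at time $\tau$. We count such a changed panel as being of type $\tau$.

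Fix a test. In all models below, we permute the panels at random and draw the $\mu_i$ independently and uniformly from $[-H,H]$, where $H=8N/\alpha$. This only forms mixtures within the null model or within the alternative. Since $|\eps_{i,1}|\leq1$, replacing the first observations $Y_{i,1}$ by $\mu_i$, while keeping the increments, changes the law of the data by at most $\alpha/8$ in total variation. Given the vector $\mathbf{n}\in\Z_+^m$ of type counts, the law of the increments is the same in all our models. Hence there is one function $\pi$ with values in $[0,1]$ such that, in each of them,
\begin{equation}\label{counts}
|\prob[\mbox{reject}]-\E\pi(\mathbf{n})|\leq\alpha/8.
\end{equation}

\emph{Step 4: A criterion.} Let $\mathbf{M}_J$ be multinomial with $J$ trials and $m$ equally likely cells, and put $J=\lfloor N/2\rfloor$. There is $\epsilon=\epsilon(T)\in(0,1)$ such that, for large $J$, the laws of $\mathbf{M}_J+v$ and $\mathbf{M}_{J+|v|_1}$ are within $1/8$ in total variation whenever $v\in\Z_+^m$ satisfies
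\begin{equation}\label{balanced}
|v|_1\leq\epsilon J\qquad\mbox{and}\qquad\max_rv_r-\min_rv_r\leq\epsilon\sqrt J.
\end{equation}
This follows from the multinomial local limit theorem and Scheff\'e's lemma. Indeed, the two laws live on the same lattice, their means differ by at most $\epsilon\sqrt J$ in each coordinate, and their covariance matrices differ by a factor in $[1,1+\epsilon]$.

Our null models consist of $J$ free panels and $N-J$ further panels, whose type counts form a random vector $\mathbf{V}$. Let $e_\tau$ be the unit vector of type $\tau$. We claim that $\rho^*\geq\rho$ as soon as, in one such null model,
\begin{equation}\label{criterion}
\prob\big[\mathbf{V}=v+se_\tau\mbox{ for some }s\geq\rho\mbox{ and some }v\in\Z_+^m\mbox{ satisfying~\eqref{balanced}}\big]\geq8\alpha.
\end{equation}
Suppose that the test has power at least $1/2$ whenever $\mathcal{E}(\delta)\geq\rho$. For $v$ and $s$ as in~\eqref{criterion}, consider the alternative with $J+|v|_1$ unchanged free panels, $s$ idle panels with changes $\pm1$, and the remaining panels idle and unchanged. It has $\mathcal{E}(\delta)=s$ and counts $\mathbf{M}_{J+|v|_1}+se_\tau$. By~\eqref{counts},
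\[
\E\pi(\mathbf{M}_J+v+se_\tau)\geq\tfrac12-\tfrac\alpha8-\tfrac18\geq\tfrac14.
\]
The null rejection probability is thus at least $2\alpha-\alpha/8>\alpha$. So the test is not valid, which proves the claim.

\emph{Step 5: The lower bound in~\eqref{fast}.} Among the further panels we form $\Lambda$ \emph{active blocks} of size $K$, and leave the rest idle. All panels of an active block share one uniform type, independently between the blocks. Then Assumption~\ref{A1} holds, and $\mathbf{V}=K\mathbf{B}$, where $\mathbf{B}$ is distributed as $\mathbf{M}_\Lambda$ given $\Lambda$. Put $w:=\lfloor\epsilon\sqrt J/K\rfloor$.

Suppose that $\lambda\leq\Lambda\leq4\lambda$, where $\lambda\geq(w+1)^2$ and $\lambda$ exceeds a constant depending on $T$. Fix a type $r_0\neq\tau$ and consider the event
\begin{equation}\label{event}
\frac\Lambda m-3\sqrt\lambda\leq B_{r_0}\leq\frac\Lambda m-2\sqrt\lambda,\qquad 0\leq B_r-B_{r_0}\leq w\quad\mbox{for }r\neq r_0,\tau.
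\end{equation}
It contains at least $(\sqrt\lambda-1)(w+1)^\nu$ values of $\mathbf{B}$. All their coordinates are within $3m\sqrt\lambda$ of $\Lambda/m$. By Stirling's formula, each value has probability at least $c\lambda^{-(\nu+1)/2}$. So, given $\Lambda$, the event has probability at least $c_1\{(w+1)/\sqrt\lambda\}^\nu$ with $c_1=c_1(T)$. This is at least $16\alpha$ for
\[
\lambda:=\big\lfloor(w+1)^2\{c_1/(16\alpha)\}^{2/\nu}\big\rfloor,
\]
and this $\lambda$ meets the above requirements if $\alpha_0$ is small enough.

On the event~\eqref{event}, we have $B_r\leq\Lambda/m$ for all $r\neq\tau$, so $B_\tau\geq\Lambda/m$. Put $s=K(B_\tau-B_{r_0})\geq K\sqrt\lambda$ and $v=\mathbf{V}-se_\tau$. The coordinates of $v$ differ by at most $Kw\leq\epsilon\sqrt J$. Furthermore,
\[
|v|_1\leq4K\lambda\leq C\alpha^{-2/\nu}(K+J/K)\leq\epsilon J,
\]
provided that $K$ and $N/K$ are large. Consequently, if $\prob[\lambda\leq\Lambda\leq4\lambda]\geq1/2$ and the errors belong to the null model, then~\eqref{criterion} gives
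\begin{equation}\label{lower}
\rho^*\geq K\sqrt\lambda\geq c\alpha^{-1/\nu}K(w+1)\geq c\alpha^{-1/\nu}\max\{K,\epsilon\sqrt J\}.
\end{equation}

It remains to choose $K$ and $\Lambda$. Under Assumption~\ref{A2}, take $K=d$ and $\Lambda=\lambda$. Under Assumption~\ref{A3} with $\Delta\leq\sqrt N$, take $K=\lfloor d/4\rfloor$ and $\Lambda=\lambda$, and use Theorem~\ref{thm:examples}(i).

Under Assumption~\ref{A3} with $\Delta>\sqrt N$, take $K=K_*$. Form $n=\lfloor N/(2K)\rfloor$ blocks and activate them independently with probability $p=2\lambda/n$. Now $K\geq\sqrt N/7$, so $w\leq7$ and $\lambda\leq C\alpha^{-2/\nu}$. Hence $p\leq C\alpha^{-2/\nu}(d/N)\log(N/d)$, which satisfies~\eqref{Kstar} for large $N/d$, and Theorem~\ref{thm:examples}(ii) applies. By the Chebyshev inequality, $\prob[\lambda\leq\Lambda\leq4\lambda]\geq1-2/\lambda\geq1/2$. In all three cases, \eqref{lower} is the lower bound in~\eqref{fast}.

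\emph{Step 6: The lower bound in~\eqref{slow}.} Let $T\geq3$. Let $K$ be the largest multiple of $m-1$ not exceeding $d/4$, and form $\lambda=\lfloor\epsilon J/K\rfloor$ independent blocks of size $K$, leaving the rest of the further panels idle. With probability $1/m$, all panels of a block have type $\tau$. Otherwise, the other $m-1$ types are assigned to its panels in equal numbers and in random order. Assumptions~\ref{A2} and~\ref{A3} both hold. Each panel in a block has a uniform type, so every single panel is stationary. If $T=3,4$, then $m=2$, the panels of a block share one uniform type, and Assumption~\ref{A1} holds too.

Let $\Lambda'$ be the number of blocks of type $\tau$, which is binomial with parameters $\lambda$ and $1/m$. Then $\mathbf{V}=v+se_\tau$, where all coordinates of $v$ equal $K(\lambda-\Lambda')/(m-1)$ and $s=K(m\Lambda'-\lambda)/(m-1)$. If $s\geq0$, then $v$ satisfies~\eqref{balanced}. Let $z$ be the upper $9\alpha$ quantile of the standard normal law. By the central limit theorem, \eqref{criterion} holds for large $\lambda$ with
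\[
\rho=Kz\sqrt{\lambda/(m-1)}\asymp\sqrt{Nd\log(1/\alpha)}.
\]
This proves~\eqref{slow} and the last statement of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(i) Take $K=d$ under Assumption~\ref{A2} and $K=K_*$ under Assumption~\ref{A3}, so that $s\leq K$. Form $n=\lfloor N/K\rfloor$ blocks and activate them independently with probability $1/n$. To the errors of the first $s$ panels of an active block add $aW_t$. Here $W$ alternates between $T$ zeros and $T$ ones, with a uniform phase drawn independently for each block. The resulting errors belong to the null model, by Theorem~\ref{thm:examples}(ii) and~\eqref{Kstar} in the case of Assumption~\ref{A3}. With probability at least $1/(2eT)$, exactly one block is active and its wave equals $\I\{t>\tau\}$ for $1\leq t\leq T$. Hence the average power against the $n$ corresponding alternatives is at most $2eT\alpha$.

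(ii) Put $\ell=\frac12\{L\log(e+N/s^2)\}^{1/2}$ and $f(x)=\I\{|x|>\ell\}$. Reject if $\mathcal{R}_N(f,\Delta)>x_\alpha$. This test is valid by Theorem~\ref{thm:null}. For $L\geq32$,
\[
p:=\max_i\prob[|\eta_{i,1}|\geq\ell]\leq2e^{-\ell^2/8}\leq2e^{1-L/32}\min(1,s^2/N).
\]
We have $M(f)\geq s(1-2p)$ and $V(f)\leq Np\leq2e^{1-L/32}s^2$. Since $\Delta\leq s/L$, the condition in~\eqref{power} holds for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
If $\tau=T$, then $\prob[\widehat\tau_N\neq T]\leq\alpha_N$. If $\tau<T$, the test rejects with probability tending to one by Theorem~\ref{thm:alt}. Put $M=\max_k|M(f_k)|$. By~\eqref{drift} and Assumption~\ref{B1}, with probability tending to one all $Z_t(f_k)$ are within $M/10$ of their means. Since $T-1\geq4$, the criterion defining $\widehat\tau_N$ is then at least $3M/4-M/5$ at $t=\tau$, and at most $M/4+M/5$ elsewhere.
\end{proof}

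\begin{proof}[Proof of Theorem~\ref{thm:cum}]
(i) Let $W$ be the centered sum over one group. Then $|W|\leq2d$ and $\Var W\leq d^2$. For complex $|z|\leq1/(4d)$, Taylor expansion gives $|\E e^{zW}-1|\leq0.6|z|^2\Var W\leq0.04$. Hence $|\log\E e^{zW}|\leq|z|^2\Var W$. Apply Cauchy's estimate and add over the groups.

(ii) Put $W=(S-\E S)/d$ and $n=N/d\geq1$, so that $|\kappa_r(W)|\leq r!\,n$. The series $\psi(z)=\sum_{r\geq2}\kappa_r(W)z^r/r!$ converges for $|z|<1$, where $e^{\psi(z)}=\E e^{zW}$. Moreover, $|\psi'(z)|\leq3n$ for $|z|\leq1/2$. The harmonic function $u(x,y)=\operatorname{Re}\psi(x+\mathrm{i}y)$ satisfies $u(x,y)\leq u(x,0)$.

Let $0<h\leq h_0:=1/\{50\log(en)\}$. On the rectangle $|x|\leq1/4$, $0\leq y\leq h$, consider the harmonic function
\[
g(x,y)=u(x,y)-u(x,2h-y)+6nh\cos\Big(\frac{\pi y}{2h}\Big)\frac{\cosh\{\pi x/(2h)\}}{\cosh\{\pi/(8h)\}}.
\]
It vanishes for $y=h$ and is nonnegative for $y=0$. On the vertical sides, the difference of the first two terms is at least $-6n(h-y)$, and the last term is at least $6n(h-y)$. By the minimum principle $g\geq0$, so $\partial_yg(x,h)\leq0$. For $|x|\leq1/8$ this yields
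\[
\partial_yu(x,h)\leq3\pi ne^{-\pi/(16h)}\leq96nhe^{-\pi/(32h)}\leq h.
\]
Since $\partial_yu=-\operatorname{Im}\psi'$, the function $z+\psi'(z)=\sum_{k\geq1}a_kz^k$ has a nonnegative imaginary part on the upper half of the disc $|z|\leq h_0$. Its coefficients are real, and therefore
\[
a_kh_0^k=\frac2\pi\int_0^\pi\operatorname{Im}\{h_0e^{\mathrm{i}\theta}+\psi'(h_0e^{\mathrm{i}\theta})\}\sin k\theta\,\mathrm{d}\theta.
\]
The inequality $|\sin k\theta|\leq k\sin\theta$ gives $|a_k|\leq ka_1h_0^{1-k}$. Here $a_1=1+\Var W$ and $a_k=\kappa_{k+1}(W)/k!$ for $k\geq2$. Rescaling by $d$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
By scaling, assume that $B=1$. Constants in this proof depend only on $\nu$. Put $\Gamma=\Sigma+I$ and $q(a)=a^\top\Gamma a$.

\emph{Step 1: Linear prediction.} Take a vector $(\zeta_0,\ldots,\zeta_\nu)$ with covariance matrix $\Gamma$. Let $a_j$ be the coefficient vector of the residual of $\zeta_j$ after linear regression on $\zeta_{j+1},\ldots,\zeta_\nu$, and let $\sigma_j^2=q(a_j)$. Since $\Gamma$ is Toeplitz, these are prediction errors of orders $\nu-j$ in a stationary sequence. Thus $\sigma_j\geq\sigma:=\sigma_0\geq|a_0|\geq1$. Each step of the Durbin--Levinson recursion at most doubles the $\ell^1$ norm of the coefficients, so $|a_j|\leq2^\nu$. The residuals are uncorrelated, whence $\Gamma^{-1}=\sum_ja_ja_j^\top/\sigma_j^2$. Consequently,
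\begin{equation}\label{eigen}
q(t)\geq\frac{\sigma^2|t|^2}{(\nu+1)4^\nu},\qquad t\in\R^{\nu+1}.
\end{equation}

\emph{Step 2: A tilted characteristic function.} Let $a,t\in\R^{\nu+1}$ with $|a|,|t|\leq1/68$. The function $P_r(y_1,y_2)=\kappa_r((y_1a+y_2t)^\top X)$ is a homogeneous polynomial of degree $r$. For $r\geq3$, it is bounded on the real unit circle by $r!\,34^{2-r}\{q(a)+q(t)\}$. The number $2^{-r}P_r(1,\mathrm{i})$ is a Fourier coefficient of $P_r(\cos\theta,\sin\theta)$, so it obeys the same bound. Hence
\[
\sum_{r\geq3}\frac{|P_r(1,\mathrm{i})|}{r!}\leq\frac{q(a)+q(t)}4.
\]
The series $\sum_{r\geq2}P_r(1,\mathrm{i})z^r/r!$ converges for $|z|<17$. By the identity theorem, its exponential equals $\E e^{z(a+\mathrm{i}t)^\top X}$ there. As $\operatorname{Re}P_2(1,\mathrm{i})=a^\top\Sigma a-t^\top\Sigma t$, we obtain
\begin{equation}\label{tilt}
\big|\E e^{(a+\mathrm{i}t)^\top X}\big|\leq\exp\{q(a)-q(t)/4+|t|^2/2\}.
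\end{equation}

\emph{Step 3: A tilted small ball bound.} We use Fourier smoothing in the manner of Esseen~\cite{Esseen}. Let $R\geq1$ and $\epsilon=1/(68\sqrt\nu)$. The Fej\'er kernel
\[
k(y)=\prod_{j=1}^\nu\Big(\frac{\sin\{\epsilon y_j/(2R)\}}{\epsilon y_j/(2R)}\Big)^2
\]
is nonnegative, and it is at least $1/2$ for $|y|\leq R$. It is the Fourier transform of a density that is bounded by $(R/\epsilon)^\nu$ and supported in $\{|t|\leq1/68\}$. Put $W=a_0^\top X$ and $\gamma=2^{-\nu}/68$. Apply~\eqref{tilt} with $a=\pm\gamma a_0/\sigma$, for which $|a|\leq1/68$ and $q(a)\leq1$, and with $t$ having first coordinate zero. Together with~\eqref{eigen}, this gives
\[
\E\big[e^{\pm\gamma W/\sigma}k(X_-)\big]\leq CR^\nu\int_{\R^\nu}e^{-c\sigma^2|t|^2}\mathrm{d}t\leq C(R/\sigma)^\nu.
\]
With $U=|X_-|+1$, it follows that
\begin{equation}\label{ball}
\E\big[e^{\gamma|W|/\sigma}\I\{U\leq R\}\big]\leq C(R/\sigma)^\nu.
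\end{equation}
This also holds for $0<R<1$, because the left hand side then vanishes.

\emph{Step 4: Conclusion.} We may assume that $x\geq2^{\nu+1}$. Since $|X_0-W|\leq2^\nu|X_-|$, the event $|X_0|>xU$ implies $|W|>xU/2$. Put $R_j=2^j\sigma/x$. By~\eqref{ball},
\begin{align*}
\prob[|W|>xU/2]&\leq\prob[U\leq R_0]+\sum_{j\geq0}\prob\big[U\leq R_{j+1},\ |W|>2^{j-1}\sigma\big]\\
&\leq Cx^{-\nu}\Big\{1+\sum_{j\geq0}2^{(j+1)\nu}\exp(-\gamma2^{j-1})\Big\}.
\end{align*}
The last series converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Part (i) follows from Theorem~\ref{thm:cum}(i), because $\Var S\leq Nd/4$.

For (ii), consider one block and complex $|z|\leq1/d$. Let $m_i(z)$ be the moment generating function of $h_i(\eps_i)$ under $P$, and let $g(z)$ be that of the block sum under $Q$. Then $|m_i(z)|\geq2-e^{|z|}\geq e^{-2/d}$ and $|g(z)|\leq e^{K/d}$. The moment generating function of the block sum is
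\[
\prod_im_i(z)\cdot\Big\{1+p\Big(\frac{g(z)}{\prod_im_i(z)}-1\Big)\Big\}.
\]
The factor in braces is within $2pe^{3K/d}\leq1/2$ of one, so its logarithm is analytic and bounded by one. By Cauchy's estimate, it contributes at most $r!\,d^r$ to the $r$th cumulant. There are at most $N/(2d)$ blocks. The factors $m_i$ and the single panels together contribute at most $r!\,4^{r-2}N$, by Theorem~\ref{thm:cum}(i) for independent panels. The total is at most $r!\,Nd^{r-1}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Andrews} Andrews, D.W.K.: End-of-sample instability tests. Econometrica \textbf{71}, 1661--1694 (2003)

\bibitem{AHHHW} Antoch, J., Hanousek, J., Horv\'ath, L., Hu\v{s}kov\'a, M., Wang, S.: Structural breaks in panel data: large number of panels and short length time series. Econom. Rev. \textbf{38}, 828--855 (2019)

\bibitem{Bai} Bai, J.: Common breaks in means and variances for panel data. J. Econom. \textbf{157}, 78--92 (2010)

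\bibitem{EF} Eremenko, A., Fryntov, A.: Stability in the Marcinkiewicz theorem. arXiv:2106.14078 (2021)

\bibitem{Esseen} Esseen, C.G.: On the Kolmogorov--Rogozin inequality for the concentration function. Z. Wahrsch. Verw. Gebiete \textbf{5}, 210--216 (1966)

\bibitem{FMN} F\'eray, V., M\'eliot, P.-L., Nikeghbali, A.: Mod-$\phi$ Convergence: Normality Zones and Precise Deviations. Springer, Cham (2016)

\bibitem{Ferman} Ferman, B.: Inference in differences-in-differences: how much should we trust in independent clusters? arXiv:1909.01782 (version of 2020)

\bibitem{HH} Horv\'ath, L., Hu\v{s}kov\'a, M.: Change-point detection in panel data. J. Time Ser. Anal. \textbf{33}, 631--648 (2012)

\bibitem{HLRZ} Horv\'ath, L., Liu, Z., Rice, G., Zhao, Y.: Detecting common breaks in the means of high dimensional cross-dependent panels. Econom. J. \textbf{25}, 362--383 (2022)

\bibitem{Jirak} Jirak, M.: Uniform change point tests in high dimension. Ann. Stat. \textbf{43}, 2451--2483 (2015)

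\bibitem{Leung} Leung, M.P.: Dependence-robust inference using resampled statistics. J. Appl. Econom. \textbf{37}, 270--285 (2022)

\bibitem{LGS} Liu, H., Gao, C., Samworth, R.J.: Minimax rates in sparse, high-dimensional change point detection. Ann. Stat. \textbf{49}, 1081--1112 (2021)

\bibitem{MPP} Maciak, M., Pe\v{s}ta, M., Pe\v{s}tov\'a, B.: Changepoint in dependent and non-stationary panels. Stat. Pap. \textbf{61}, 1385--1407 (2020)

\bibitem{MS} Michelen, M., Sahasrabudhe, J.: Central limit theorems and the geometry of polynomials. arXiv:1908.09020 (2019)

\bibitem{PP} Pe\v{s}tov\'a, B., Pe\v{s}ta, M.: Testing structural changes in panel data with small fixed panel size and bootstrap. Metrika \textbf{78}, 665--689 (2015). Corrected version: arXiv:1509.01291

\bibitem{PoPr} P\"otscher, B.M., Preinerstorfer, D.: Controlling the size of autocorrelation robust tests. J. Econom. \textbf{207}, 406--431 (2018)

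\bibitem{RR} Rambachan, A., Roth, J.: A more credible approach to parallel trends. Rev. Econ. Stud. \textbf{90}, 2555--2591 (2023)

\bibitem{Song} Song, K.: Ordering-free inference from locally dependent data. Preprint (2016)

\bibitem{WZLF} Wang, X., Zhou, L., Liu, J., Feng, L.: High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828 (2026)

\bibitem{ZSS} Zhu, H., Sarafidis, V., Silvapulle, M.J.: A new structural break test for panels with common factors. Econom. J. \textbf{23}, 137--155 (2020)

\end{thebibliography}

\end{document}
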